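\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,hscale=0.75]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ind}{ind}
\numberwithin{equation}{section}

\begin{document}

\title[Morse index and complexity of centroidal Voronoi tessellations]
{The Morse Index Bounds the Geometric Complexity of Centroidal Voronoi Tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choksi and Lu showed that the cells of an energy-minimizing centroidal Voronoi
tessellation have a bounded number of faces. We ask how unstable a centroidal
Voronoi tessellation must be in order to have many faces. In any convex body of
dimension $d\ge2$, we prove that each cell of a tessellation of Morse index $k$
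has at most $k+C$ neighbors, where $C$ depends only on the domain. The whole
tessellation has $O(n+k^{\lceil d/2\rceil})$ faces, where $n$ is the number of
generators. Examples in every dimension attain the first bound up to an additive
constant and the second up to a constant factor. In particular, a
three-dimensional centroidal Voronoi tessellation can have quadratically many
faces, but only if its index is of order $n$.
\end{abstract}

\maketitle

\textbf{Classification.} 52C45, 52C35, 49Q20, 58E05.

\section{Introduction}

Centroidal Voronoi tessellations are the equilibrium states of vector
quantization, of $k$-means clustering and of many mesh generators
(cf.\ \cite{DFG}). To define them, let $\Omega\subset\R^d$, $d\geq 2$, be a
convex body, for instance a cube, and let $Y\subset\Omega$ be a set of $n\ge2$
points, called generators. The Voronoi cell of $y\in Y$ and the energy of $Y$ are
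\[
V_y:=\{x\in\Omega:|x-y|=\dist(x,Y)\},\qquad
E(Y):=\sum_{y\in Y}\int_{V_y}|x-y|^2\,dx .
\]
We call $Y$ a \emph{centroidal Voronoi tessellation} (CVT) if every generator is
the centroid of its cell. The CVTs are the critical points of $E$. They are also
the fixed points of Lloyd's map, which moves every generator to the centroid of
its cell.

In their work on Gersho's conjecture \cite{Ge}, Choksi and Lu \cite{CL} proved
that each cell of a \emph{global minimizer} in the three-dimensional cube has at
most $N_*\approx2.94\times10^{20}$ faces, whatever the value of $n$. They noted
that complexity of order $n$ could not be excluded for other CVTs. The energy has
a great many other critical points (cf.\ \cite{GCN}), and the natural way to
grade them is by the \emph{Morse index} $\ind(Y)$, the number of negative
eigenvalues of the Hessian of $E$. This suggests the following question.

\medskip
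\noindent\textbf{Question.} \emph{How many unstable directions must a CVT have if
one of its cells, or the whole tessellation, has a given number of faces?}
\medskip

This paper answers the question (cf.\ Theorem \ref{main}). Complexity of order
$n$ does occur, even in the cube. However, apart from a bounded number of
exceptions, \emph{each neighbor of a cell costs one unstable direction}, and this
rate of exchange is exact. For the whole tessellation, the worst-case bound
$n^{\lceil d/2\rceil}$ for arbitrary Voronoi diagrams improves to
$n+\ind(Y)^{\lceil d/2\rceil}$. We know of no earlier inequality of this kind for
saddle points of $E$. There is an analogy with minimal hypersurfaces, whose Morse
index controls their first Betti number in many positively curved spaces
\cite{ACS}.

The argument of \cite{CL} removes a generator and reinserts it far away, which
gives no information at a saddle point. We work with the second variation. A
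displacement of the generators defines a discontinuous piecewise affine function,
and the displacement is unstable when the jumps of this function outweigh its
gradient. A Poincar\'e inequality, valid however degenerate the cells are, then
yields one unstable direction for each neighbor of a given size, up to a bounded
loss. The difficulty is that the neighbors of a cell may come in arbitrarily many
sizes, so these losses could accumulate. We show that, at all but boundedly many
sizes, any loss is repaid by cells that are long in \emph{two} directions.

\section{Complexity and stability: previous results and the main theorem}

\subsection{Earlier Work on Complexity}
Two distinct generators are \emph{neighbors} if their cells intersect, and $N(y)$
denotes the number of neighbors of $y$. Thus $V_y$ has at most $N(y)$ facets
besides those lying in $\partial\Omega$. The faces of all dimensions of the
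tessellation are labelled by the sets
\[
I(x):=\{y\in Y:x\in V_y\},\qquad x\in\Omega,
\]
and $f(Y)$ denotes the number of distinct such sets. For arbitrary generators one
has the following consequence of McMullen's upper bound theorem.

\begin{thm}[Klee \cite{Kl}, McMullen \cite{Mc}]\label{klee}
The Voronoi diagram of $m$ points in $\R^d$ has at most
$C_d\,m^{\lceil d/2\rceil}$ faces of all dimensions.
\end{thm}

Global minimizers do much better. They are Delone sets at scale $n^{-1/d}$ by a
theorem of Gruber \cite{Gr}; see \cite{GLP} for general densities and \cite{CL}
for explicit constants.

\subsection{The Second Variation}
Let $\mathcal F$ be the set of $(d-1)$-dimensional faces $F=V_y\cap V_z$, and put
$\ell_F:=|y-z|$. To a displacement $v=(v_y)_{y\in Y}\in(\R^d)^n$ we associate the
function
\[
u_v(x):=(x-y)\cdot v_y\qquad\text{for }x\text{ in the interior of }V_y .
\]
Write $[u_v]$ for its jump across a face and $dS$ for surface measure, and set
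\[
M(v):=\sum_{y\in Y}|V_y|\,|v_y|^2,\qquad
J(v):=\sum_{F\in\mathcal F}\frac1{\ell_F}\int_F[u_v]^2\,dS .
\]

\begin{thm}[Liu et al.\ \cite{Liu}; de Gournay, Kahn and Lebrat \cite{GKL} in all
dimensions]\label{hessian}
The energy $E$ is of class $C^2$ near any CVT $Y$ of a convex body, and
$\frac12D^2E(Y)[v,v]=M(v)-J(v)$.
\end{thm}

Hence $\ind(Y)$ is the largest dimension of a space on which $J-M$ is positive
definite. The derivative of Lloyd's map at $Y$ is the matrix $M^{-1}J$, so
$\ind(Y)$ is also the number of its eigenvalues greater than $1$.

The second variation has been used to give criteria for local minimality
\cite{Ur} and, recently, to prove the stability of the BCC lattice \cite{AI,LX}.
Closer in spirit to our work, Duchamp and Stuetzle \cite{DS} showed that planar
principal curves, which are continuous analogues of CVTs with very thin cells,
are saddle points.

\subsection{The Main Theorem}

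\begin{thm}\label{main}
Let $Y$ be a CVT of a convex body $\Omega\subset\R^d$, $d\ge2$, with $n$
generators and Morse index $k$.

\smallskip
\noindent(i) There is a constant $C_\Omega$, depending only on $d$ and
$|\Omega|/\diam(\Omega)^d$, such that
\begin{equation}\label{sharp}
N(y)\le k+C_\Omega\qquad\text{for every }y\in Y .
\end{equation}

\noindent(ii) With constants depending only on $d$,
\begin{align}
N(y)&\le 3k+N_d\qquad\text{for every }y\in Y,\label{explicit}\\
f(Y)&\le C_d\big(n+k^{\lceil d/2\rceil}\big).\label{total}
\end{align}
One can take
\[
N_d:=d(4\kappa+1)^d\ln\big(48(d+13)\kappa^3\big),\qquad
\kappa:=\Big(\frac{d^2}4+2d(d+2)^{d+2}\Big)^{1/2}.
\]
For $d=3$ this gives $\kappa<137$ and $N_3<1.1\times10^{10}$.

\smallskip
\noindent(iii) Both \eqref{sharp} and \eqref{total} are sharp in every dimension.
For each $n\ge3$, the box $[-1,1]^{d-1}\times[-2d,2d]$ has a CVT with $n$
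generators in which
\begin{equation}\label{ex1}
\text{one cell shares a facet with $n-2$ others, and }\ k\le(n-2)+d .
\end{equation}
There is also a fixed convex body, a circular cylinder if $d=3$, which has CVTs
with arbitrarily large $n$ and
\begin{equation}\label{ex2}
f(Y)\ge c_d\,n^{\lceil d/2\rceil}.
\end{equation}
\end{thm}

Since $k\le dn$ always, \eqref{ex2} matches \eqref{total} up to a constant
factor. For $k=0$, estimate \eqref{explicit} contains the face bound of
\cite{CL}, with a smaller constant. The three parts are proved in Sections
\ref{S3}--\ref{S5}.

\medskip
\noindent\textbf{Remark.} Reflecting the example \eqref{ex1} gives CVTs of the
three-dimensional cube with $n\to\infty$ in which a cell has at least $n/36-2$
facets (cf.\ Section \ref{S51}).

\section{One unstable direction per neighbor: proof of Theorem \ref{main}(i)}
\label{S3}

Throughout, $Y$ is a CVT. The letters $C,c$ denote positive constants that depend
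at most on $d$ and $|\Omega|/\diam(\Omega)^d$. For $y\in Y$ set
\[
R_y:=\max_{x\in V_y}|x-y|,\qquad s_y:=\dist(y,Y\setminus\{y\}),\qquad
\sigma_y(e)^2:=\frac1{|V_y|}\int_{V_y}\big((x-y)\cdot e\big)^2dx .
\]
Let $\sigma_{y,1}^2\ge\dots\ge\sigma_{y,d}^2$ be the eigenvalues of the quadratic
form $\sigma_y^2$, with orthonormal eigenvectors $e_{y,1},\dots,e_{y,d}$. A
common point of two cells is equidistant from their generators, so
\begin{equation}\label{nb}
|y-z|\le2\min\{R_y,R_z\}\qquad\text{for neighbors }y,z .
\end{equation}
We need four lemmas, whose proofs are postponed to Section \ref{S6}.

\begin{lem}[Shape of a cell]\label{shape}
Let $y\in Y$.
\begin{itemize}
\item[(a)] For $x\in V_y$ and $e\in\R^d$ we have
$((x-y)\cdot e)^2\le d(d+2)\sigma_y(e)^2$ and $y-(x-y)/d\in V_y$. In particular
$\sigma_{y,1}\ge R_y/(d+1)$.
\item[(b)] $|V_y|\le Cs_yR_y^{d-1}$.
\item[(c)] Every ball $B$ of radius $t$ satisfies
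$|V_y\cap B|\le C(t/R_y)|V_y|$. If $\sigma_{y,2}\le t\le R_y$, then also
$|V_y\cap B(y,t)|\ge c(t/R_y)|V_y|$.
\end{itemize}
\end{lem}

\begin{lem}[A short neighbor of a long cell is thin]\label{long}
If $y$ and $z$ are neighbors, then $s_z^2R_y\le16(d+13)R_z^3$.
\end{lem}

Now fix $y\in Y$. For $r\in\{2^j:j\in\mathbb Z\}$ let
\[
Z_r:=\{z\text{ a neighbor of }y:\ r\le R_z<2r\},
\]
and call $r$ a \emph{scale} if $Z_r\ne\emptyset$.

\begin{lem}[Extreme scales]\label{extreme}
Let $0<\eta<1$ and $\Lambda\ge1/\eta$, and let $r$ be a scale with
$r\ge\Lambda R_y$ or $r\le R_y/\Lambda$. Then:
\begin{itemize}
\item[(a)] $|V_z|\le C\Lambda^{-1/2}r^d$ for every $z\in Z_r$;
\item[(b)] the cells $V_z$ with $z\in Z_r$ and $\sigma_{z,2}\le\eta r$ have total
volume at most $C\eta^{1/2}r^d$.
\end{itemize}
\end{lem}

For $z\in Z_r$ we have $V_z\subset B(y,6r)$ by \eqref{nb}. Lemma \ref{shape}(a)
and (c) give, for every $\beta>0$,
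\[
\int_{V_z\cap B(y,\beta r)}u_v^2\,dx\le C\beta\,|V_z|\,\sigma_z(v_z)^2 .
\]
Fix $\beta\in(0,1]$ so that $C\beta\le1/2$ here, and define the annuli
\[
A_r:=\{x\in\Omega:\beta r\le|x-y|\le6r\},\qquad
A_r^+:=\{x\in\Omega:\beta r/2\le|x-y|\le7r\}.
\]
Then
\begin{equation}\label{half}
\int_{V_z\cap A_r}u_v^2\,dx\ge\tfrac12|V_z|\,\sigma_z(v_z)^2
\qquad\text{for all }z\in Z_r\text{ and all }v .
\end{equation}
Finally, we localize $M+J$ by the measure
\[
\mu_v(U):=\sum_{w\in Y}|V_w\cap U|\,|v_w|^2
+\sum_{F\in\mathcal F}\frac1{\ell_F}\int_{F\cap U}[u_v]^2\,dS .
\]
A point lies in at most $\Gamma:=1+\log_2(14/\beta)$ of the sets $A_r^+$, whence
\begin{equation}\label{overlap}
\sum_r\mu_v(A_r^+)\le\Gamma\big(M(v)+J(v)\big).
\end{equation}

\begin{lem}[Poincar\'e inequalities]\label{poinc}
Let $r$ be a scale.
\begin{itemize}
\item[(a)] For every measurable $U\subset A_r$ and every $v$,
\[
\int_Uu_v^2\,dx\le C\big(|U|/r^d\big)^{1/(d+1)}r^2\mu_v(A_r^+).
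\]
\item[(b)] For $0<\delta\le\beta/2$, there are at most $C\delta^{-d}$ homogeneous
linear conditions on $v$ which together imply
\[
\int_{A_r}u_v^2\,dx\le C\delta\,r^2\mu_v(A_r^+).
\]
\end{itemize}
\end{lem}

\begin{proof}[Proof of statement \eqref{sharp}]
Let $C_1$ be a constant that works throughout Lemmas \ref{extreme} and
\ref{poinc}, and put $\varepsilon:=1/(3\Gamma)$. Choose, in this order,
\begin{align*}
\theta&>0 &&\text{with}\quad 2(d+1)^2C_1\theta^{1/(d+1)}\le\varepsilon,\\
\eta&\in(0,\tfrac1{d+1}] &&\text{with}\quad C_1\eta^{1/2}\le\theta/2,\\
\delta&\in(0,\beta/2] &&\text{with}\quad 2C_1\delta\eta^{-2}\le\varepsilon,\\
\Lambda&\ge1/\eta &&\text{with}\quad KC_1\Lambda^{-1/2}\le\theta/2,
\quad\text{where }K:=C_1\delta^{-d}.
\end{align*}
None of these numbers depends on $Y$ or $y$. Call a scale $r$ \emph{light} if
$\sum_{z\in Z_r}|V_z|\le\theta r^d$, and \emph{heavy} otherwise. Call $z\in Z_r$
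a \emph{plate} if $r$ is heavy and $\sigma_{z,2}>\eta r$.

Let $X$ be the space of displacements $v$ such that
\begin{itemize}
\item $v_z\in\operatorname{span}\{e_{z,1},e_{z,2}\}$ if $z$ is a plate,
\item $v_z\in\operatorname{span}\{e_{z,1}\}$ if $z$ is any other neighbor of $y$,
\item $v_z=0$ for all remaining generators.
\end{itemize}
Let $X_0\subset X$ be the subspace on which the conditions of Lemma
\ref{poinc}(b) hold at every heavy scale.

\medskip
\noindent\emph{Claim 1: $\dim X_0\ge N(y)-K(1+2\log_2\Lambda)$.}

The dimension of $X$ is $N(y)$ plus the number of plates, and each heavy scale
imposes at most $K$ conditions. Let $r$ be a heavy scale outside the interval
$(R_y/\Lambda,\Lambda R_y)$. By Lemma \ref{extreme}(b), the cells of the plates
in $Z_r$ have total volume at least $\theta r^d/2$. By Lemma \ref{extreme}(a),
each of them has volume at most $\theta r^d/(2K)$. So $Z_r$ contains at least $K$
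plates, which make up for the conditions imposed at this scale. The interval
itself contains at most $1+2\log_2\Lambda$ scales, and Claim 1 follows.

\medskip
\noindent\emph{Claim 2: $J\ge2M$ on $X_0$.}

Let $v\in X_0$ and $M_r:=\sum_{z\in Z_r}|V_z||v_z|^2$. If $r$ is light, then
$\sigma_z(v_z)\ge r|v_z|/(d+1)$ for $z\in Z_r$. By \eqref{half} and Lemma
\ref{poinc}(a) with $U=A_r\cap\bigcup_{z\in Z_r}V_z$,
\[
M_r\le\frac{2(d+1)^2}{r^2}\int_Uu_v^2\,dx\le\varepsilon\,\mu_v(A_r^+).
\]
If $r$ is heavy, then $\sigma_z(v_z)\ge\eta r|v_z|$ for every $z\in Z_r$, plate
or not. By \eqref{half} and Lemma \ref{poinc}(b),
\[
M_r\le\frac2{\eta^2r^2}\int_{A_r}u_v^2\,dx\le\varepsilon\,\mu_v(A_r^+).
\]
Summing over $r$ and using \eqref{overlap} gives $M(v)\le\frac13(M(v)+J(v))$,
which is Claim 2.

\medskip
By Claim 2 and Theorem \ref{hessian}, the Hessian is negative definite on $X_0$.
Hence $k\ge\dim X_0$, and \eqref{sharp} holds with
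$C_\Omega=K(1+2\log_2\Lambda)$.
\end{proof}

\section{Bounds independent of the domain: proof of Theorem \ref{main}(ii)}
\label{S4}

Call a generator $y$ \emph{thin} if $R_y>\kappa s_y$, and \emph{regular}
otherwise. The next lemma is also proved in Section \ref{S6}.

\begin{lem}[A thin cell is unstable]\label{thin}
If $y$ is thin, there is a displacement $v\neq0$ that moves only $y$ and
satisfies $J(v)\ge4M(v)$.
\end{lem}

\subsection{The explicit bound: proof of statement \eqref{explicit}}

\begin{proof}
The statement follows from two claims.

\medskip
\noindent\emph{Claim 3: there are at most $3k$ thin generators.}

Let $b$ be their number. For each thin $y$, take the displacement $v^y$ of Lemma
\ref{thin}, normalized by $J(v^y)=1$. For $t\in\R^b$ and $v=\sum_yt_yv^y$ we have
$M(v)\le|t|^2/4$. Also $J(v)=t\cdot Tt$ for a symmetric matrix $T$ with unit
diagonal. Each $F\in\mathcal F$ belongs to exactly two cells, so the inequality
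$(\alpha-\alpha')^2\le2\alpha^2+2\alpha'^2$ gives $J(v)\le2|t|^2$.

Suppose that $T$ has $j$ eigenvalues greater than $1/4$. Then $J-M$ is positive
definite on the span of the corresponding eigenvectors, so $j\le k$. Moreover
$b=\operatorname{tr}T\le2j+b/4$. Hence $b\le 8j/3\le3k$.

\medskip
\noindent\emph{Claim 4: every generator $y$ has at most $N_d$ regular neighbors.}

This is a packing argument of the kind used for well-spaced meshes \cite{MTTW}.
Let $z$ be a regular neighbor of $y$. Lemma \ref{long} gives
$s_z^2R_y\le16(d+13)\kappa^3s_z^3$, and therefore
\[
\frac{R_y}{16(d+13)\kappa^3}\le s_z\le|z-y|\le2R_y .
\]
Also $|z-y|\le2R_z\le2\kappa s_z$. Thus the balls $B(z,|z-y|/(4\kappa))$ have
radii at most $s_z/2$, and so have disjoint interiors. They lie in a spherical
shell centered at $y$ whose radii have ratio at most $48(d+13)\kappa^3$.

Let $\omega_d$ be the volume of the unit ball. For the measure $|x-y|^{-d}dx$,
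each of these balls has mass at least $\omega_d(4\kappa+1)^{-d}$, while the shell
has mass at most $d\,\omega_d\ln(48(d+13)\kappa^3)$. This proves Claim 4.
\end{proof}

\subsection{The total number of faces: proof of statement \eqref{total}}

\begin{proof}
Any two members of a set $I(x)$ are neighbors. By Claim 4, at most $2^{N_d}n$ of
these sets consist of regular generators only. Every other $I(x)$ is contained in
the set $Y'$ formed by the thin generators and their regular neighbors. Such an
$I(x)$ is also the set of points of $Y'$ nearest to $x$, so it labels a face of
the Voronoi diagram of $Y'$. Claims 3 and 4 give $\#Y'\le3k(1+N_d)$, and Theorem
\ref{klee} applied to $Y'$ completes the proof.
\end{proof}

\section{Tessellations with many faces: proof of Theorem \ref{main}(iii)}
\label{S5}

We construct saddle points by minimizing under a symmetry constraint. Let $G$ be
a finite group of linear isometries of $\Omega$, and let $L_1,\dots,L_q$ be
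nonzero subspaces, each the fixed space of a subgroup of $G$. Consider the sets
\[
Y=Gz_1\cup\dots\cup Gz_q,\qquad z_j\in L_j\cap\Omega .
\]
By compactness, $E$ has a minimizer in this class. It has two properties.
\begin{itemize}
\item[(S1)] It is a CVT. Indeed, Lloyd's map commutes with $G$, so it preserves
the class, and it strictly lowers the energy of any set that is not a CVT. In
particular, all generators are interior points of $\Omega$.
\item[(S2)] If $L_i=L_j$ with $i\ne j$, then $Gz_i\ne Gz_j$. Otherwise, moving
$z_i$ to an unoccupied point of $L_i\cap\Omega$ would enlarge $Y$ and lower the
energy.
\end{itemize}

\subsection{A cell with $n-2$ interior facets: proof of statement \eqref{ex1}}
\label{S51}

\begin{proof}
Write points of $\Omega=[-1,1]^{d-1}\times[-2d,2d]$ as $(x,t)$, and let $G$ be
generated by $t\mapsto-t$. With $m=n-2$, minimize $E$ over the sets consisting of
$m$ points $(w_j,0)$ and one pair $(z,\pm a)$, $a\ge0$. The $w_j$ are distinct by
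(S2). If $a=0$, then $E\ge\int_\Omega t^2=\frac43d^2|\Omega|$, whereas the pair
$(0,\pm d)$ already gives $E\le\frac13(d^2+d-1)|\Omega|$. So $a>0$, and the
minimizer is a CVT with exactly $n$ generators.

The cell of $(z,a)$ meets each vertical line either in the empty set or in an
interval $[t_0,2d]$ with $t_0\ge0$. Its centroid therefore has height
$a\in[d,2d]$. For each $j$ put
\[
t_j:=\frac{|w_j-z|^2+a^2}{2a},\qquad\text{so that}\qquad
0<t_j\le\frac{2(d-1)}d+d<2d .
\]
The point $(w_j,t_j)$ is interior to $\Omega$ and has exactly two nearest
generators, $(w_j,0)$ and $(z,a)$. Hence the cell of $(z,a)$ shares a facet with
the cell of each of the $m$ points $(w_j,0)$.

The Hessian is nonnegative on the displacements that preserve our class, and
these form a space of dimension $(d-1)m+d$. Consequently
\[
k\le d(m+2)-(d-1)m-d=m+d .\qedhere
\]
\end{proof}

To pass to the cube, tile a cube of side $4d$ with $(2d)^{d-1}$ copies of this
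box by successive reflections in its walls. The map that folds the cube onto the
box is $1$-Lipschitz, so every point has a nearest generator in its own copy. The
reflected cells are therefore the cells of a CVT of the cube. For $d=3$ there are
$36$ copies, which proves the remark after Theorem \ref{main}.

\subsection{Maximal total complexity: proof of statement \eqref{ex2}}
Points on mutually orthogonal circles, or on a circle and its axis, are classical
examples of Voronoi diagrams with many faces. We show that they can be made
centroidal.

\begin{proof}
Let $p=\lfloor d/2\rfloor$, let $P\subset(\R^2)^p$ be the product of $p$ unit
discs, and let $m\ge4$ be even. Let $W_i$ be the vertex set of the standard
regular $m$-gon on the unit circle of the $i$th factor, and put
$W:=\bigcup_iW_i$. Let $G_0$ be generated by the symmetries of the individual
polygons and the permutations of the factors. It acts transitively on $W$, and
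the stabilizer of $w\in W$ has fixed space $\R w$. Put
$g(x):=\max_{w\in W}x\cdot w$. If $x_1\in\R^2$ is the first component of $x$,
then $g(x)\ge|x_1|\cos(\pi/m)$, so the mean $\bar g$ of $g$ over $P$ exceeds
$1/3$.

\medskip
\noindent\emph{Case $d=2p$.} Take $\Omega=P$ and $Y=\bar gW$. The cell of
$\bar gw$ is $\{x\in P:x\cdot w=g(x)\}$, and by symmetry its centroid is
$\bar gw$. For every choice of $w_i\in W_i$, the generators nearest to
$\frac12(w_1+\dots+w_p)$ are exactly $\bar gw_1,\dots,\bar gw_p$. Thus
$f(Y)\ge m^p$, while $n=pm$.

\medskip
\noindent\emph{Case $d=2p+1$.} Take $\Omega=P\times[-\frac13,\frac13]$, and let
$G$ be generated by $G_0$ and $t\mapsto-t$. Minimize $E$ over the sets consisting
of $aW\times\{0\}$, $a\ge0$, and $m$ pairs $(0,\pm t_j)$. If $a=0$, then
$E\ge\int_\Omega|x|^2$, whereas $a=\bar g$ gives
\[
E\le\int_\Omega\big(|x|^2-2\bar g\,g(x)+\bar g^2+t^2\big)
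=\int_\Omega|x|^2+\big(\tfrac1{27}-\bar g^2\big)|\Omega|<\int_\Omega|x|^2 .
\]
So $a>0$. By (S1), $a<1$ and $a$ is the mean of $g$ over the union of the cells
of $aW\times\{0\}$. This union meets each slice $\{t=\text{const}\}$ in a
superlevel set of $g$, and hence $a\ge\bar g>1/3$.

By (S2) there are at least $2m-1$ generators on the axis. Let $(0,t)$ be one of
them, and choose any $w_i\in W_i$. Since $|t|<a$, the number
$\rho:=(a^2+t^2)/(2a)$ lies in $(0,1)$. The point $(\rho(w_1+\dots+w_p),t)$ of
$\Omega$ has squared distance $p\rho^2$ from $(0,t)$ and from each $(aw_i,0)$,
and it is strictly farther from all other generators. Thus
$f(Y)\ge(2m-1)m^p$, while $pm\le n\le(p+2)m$.
\end{proof}

\section{Proofs of the lemmas}\label{S6}

\begin{proof}[Proof of Lemma \ref{shape}]
Take $y=0$. Let $\mathcal E$ be the centered ellipsoid with semi-axes
$\sigma_{y,j}e_{y,j}$. For a convex body with centroid $0$, the theorem of
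Kannan, Lov\'asz and Simonovits \cite[Theorem 4.1]{KLS} states, after a linear
change of variables, that
\[
\sqrt{(d+2)/d}\;\mathcal E\subset V_y\subset\sqrt{d(d+2)}\;\mathcal E .
\]
The two factors have ratio $d$, and (a) follows. We also obtain
$\mathcal E\subset V_y\subset(d+1)\mathcal E$.

Let $\nu$ be the unit vector pointing to a nearest other generator. Then
$x\cdot\nu\le s_y/2$ on $V_y$. Applying this also to $-x/d$ gives
\begin{equation}\label{width}
-ds_y/2\le x\cdot\nu\le s_y/2\qquad\text{for }x\in V_y .
\end{equation}
Since $V_y\subset B(0,R_y)$, this proves (b).

For (c), the set $V_y\cap B$ lies in a box with sides
$2t,2(d+1)\sigma_{y,2},\dots,2(d+1)\sigma_{y,d}$. The volume of this box is
$C(t/\sigma_{y,1})|\mathcal E|\le C(t/R_y)|V_y|$. If
$\sigma_{y,2}\le t\le R_y$, compress $\mathcal E$ by the factor $t/R_y$ along its
longest axis. As $\sigma_{y,1}\le R_y$, the resulting ellipsoid lies in
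$V_y\cap B(0,t)$. Its volume is $(t/R_y)|\mathcal E|\ge c(t/R_y)|V_y|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{long}]
Take $y=0$ and choose $q\in V_y$ with $|q|=R_y$. Both $q$ and $-q/d$ belong to
$V_y$, so
\begin{equation}\label{slab}
-d|w|^2\le2q\cdot w\le|w|^2\qquad\text{for all }w\in Y .
\end{equation}
By \eqref{nb}, $s_z\le|z|\le2R_z$, which settles the case $R_y\le4R_z$.

Let $R_y>4R_z$. Then $|q-z|\ge R_y/2$, so
$\tau:=2R_z/|q-z|\le4R_z/R_y<1$. The point $x:=z+\tau(q-z)$ lies in $\Omega$ at
distance $2R_z$ from $z$, hence outside $V_z$. So some $w\in Y$ satisfies
$|x-w|<|x-z|$. It follows that $0<|w-z|<4R_z$ and $|w|<6R_z$. Using
\eqref{slab},
\begin{align*}
s_z^2\le|w-z|^2&<2(x-z)\cdot(w-z)=2\tau\,(q-z)\cdot(w-z)\\
&\le\tau\big(|w|^2+d|z|^2+2|z||w-z|\big)
\le\frac{4R_z}{R_y}\,(52+4d)R_z^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{extreme}]
Take $y=0$ and let $z\in Z_r$. If $r\ge\Lambda R_y$, then
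$s_z\le|z|\le2r/\Lambda$ by \eqref{nb}. If $r\le R_y/\Lambda$, then
$s_z\le C\Lambda^{-1/2}r$ by Lemma \ref{long}. In both cases Lemma
\ref{shape}(b) gives (a).

For (b), let $\mathcal N:=\bigcup_{z\in Z_r}B(z,\eta r)$. By Lemma
\ref{shape}(c), each cell counted in (b) has a fraction at least $c\eta$ of its
volume in $\mathcal N$. The cells have disjoint interiors, so it suffices to
prove
\begin{equation}\label{tube}
|\mathcal N|\le C\eta^{3/2}r^d .
\end{equation}
If $r\ge\Lambda R_y$, then $\mathcal N\subset B(0,3\eta r)$, and \eqref{tube}
holds because $d\ge2$. Assume now that $r\le R_y/\Lambda$, so that
$r\le\eta R_y$. By \eqref{nb}, $Z_r\subset B(0,4r)$ and
$\mathcal N\subset B(0,5r)$.

\medskip
\noindent\emph{Step 1: $\mathcal N$ is close to a hyperplane.}
Let $e:=q/R_y$, with $q$ as in \eqref{slab}. For $z\in Z_r$ that inequality gives
$|z\cdot e|\le8dr^2/R_y\le8d\eta r$. Hence $|x\cdot e|\le C\eta r$ on
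$\mathcal N$.

\medskip
\noindent\emph{Step 2: the projection of $\mathcal N$ onto $e^\perp$ is small.}
For each $z\in Z_r$ choose $p_z\in V_y\cap V_z$. Then $|p_z|=|p_z-z|<2r$. Define
\[
\varphi(x):=|x|^2-2\max_{z\in Z_r}p_z\cdot x .
\]
For $z,w\in Z_r$ we have $2p_z\cdot w\le|w|^2$, because $p_z\in V_y$, and
equality holds when $z=w$. So $\varphi$ vanishes on $Z_r$. It is also
$14r$-Lipschitz on $B(0,5r)$.

Let $x'$ be the projection onto $e^\perp$ of a point of $\mathcal N$. By Step 1,
$x'$ lies within $C\eta r$ of $Z_r$, and therefore
$|\varphi(x')|\le C\eta r^2$. Write $x'=t\xi$, with $\xi$ a unit vector of
$e^\perp$ and $0\le t\le5r$. Then $\varphi(x')=t\,(t-b(\xi))$, where
$b(\xi):=2\max_zp_z\cdot\xi$. Consequently $t$ lies within $C\eta^{1/2}r$ of
either $0$ or $b(\xi)$. By integration in polar coordinates (a sum over two rays
if $d=2$), the projection of $\mathcal N$ has $(d-1)$-dimensional measure at most
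$C\eta^{1/2}r^{d-1}$. Together with Step 1, this proves \eqref{tube}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{poinc}]
Write $u=u_v$ and $\mu=\mu_v$. Let $0<\delta\le\beta/2$, let $x_0\in A_r$, and
put $D:=\Omega\cap B(x_0,\delta r)$. This is a convex subset of $A_r^+$, so
$\dist(x,Y)\le7r$ on $D$. Since $\delta r\le\diam\Omega$, the set $D$ contains a
homothetic copy of $\Omega$ with ratio $\delta r/\diam\Omega$. Thus
$|D|\ge c(\delta r)^d$. Let $\bar u_D$ be the mean of $u$ over $D$.

\medskip
\noindent\emph{Step 1.} We show that
\begin{equation}\label{local}
\int_D|u-\bar u_D|^2\,dx\le C\delta r^2\mu(D).
\end{equation}
The telescoping argument below comes from the analysis of finite volume schemes
by Eymard, Gallou\"et and Herbin \cite{EGH}.

Fix $h$ with $0<|h|\le2\delta r$ and put $e:=h/|h|$. For almost every
$x\in D\cap(D-h)$, the segment from $x$ to $x+h$ passes through cells
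$V_{z_0},\dots,V_{z_j}$ and crosses each face
$F_i=V_{z_{i-1}}\cap V_{z_i}\in\mathcal F$ transversally, at a point $p_i$. If
$\nu_F$ is a unit normal to $F$, then
\[
a_i:=(z_i-z_{i-1})\cdot e=\ell_{F_i}|\nu_{F_i}\cdot e|>0,\qquad
\sum_ia_i=(z_j-z_0)\cdot e\le|h|+14r .
\]
Let $\nabla u$ denote the cellwise gradient, which equals $v_w$ in $V_w$. The
difference $u(x+h)-u(x)$ is the integral of $e\cdot\nabla u$ along the segment
plus the sum of the jumps. Since $|h|\le r$, the Cauchy--Schwarz inequality gives
\[
|u(x+h)-u(x)|^2\le16r\bigg(\int_0^{|h|}|\nabla u(x+te)|^2\,dt
+\sum_i\frac{[u]^2(p_i)}{a_i}\bigg).
\]
The points $x$ whose segment crosses a given face $F$ have the form $p-te$, with
$p\in F\cap D$ and $0\le t\le|h|$. In these coordinates
$dx=|\nu_F\cdot e|\,dt\,dS(p)$. Therefore
\[
\int_{D\cap(D-h)}|u(x+h)-u(x)|^2\,dx\le16r|h|\,\mu(D)\le32\,\delta r^2\mu(D).
\]
The integral of the left side over $|h|\le2\delta r$ equals
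$2|D|\int_D|u-\bar u_D|^2$. Since $|D|\ge c(\delta r)^d$, we obtain
\eqref{local}.

\medskip
\noindent\emph{Step 2.} Let $x_0$ run through a maximal $\delta r$-separated
subset of $A_r$. The corresponding sets $D$ cover $A_r$, there are at most
$C\delta^{-d}$ of them, and no point lies in more than $3^d$ of them. Each
equation $\bar u_D=0$ is a linear condition on $v$. If all of these hold, then
summing \eqref{local} gives (b).

\medskip
\noindent\emph{Step 3.} On $D$ we have $|u|\le7r|\nabla u|$, so
$\bar u_D^2\le C(\delta r)^{-d}r^2\mu(D)$. For $U\subset A_r$ it follows that
\[
\int_Uu^2\,dx\le2\sum_D\bigg(\int_D|u-\bar u_D|^2\,dx+|U|\,\bar u_D^2\bigg)
\le C\Big(\delta+\frac{|U|}{\delta^dr^d}\Big)r^2\mu(A_r^+).
\]
We may assume $|U|>0$. Take $\delta=c(|U|/r^d)^{1/(d+1)}$. This is at most
$\beta/2$ for a small constant $c$, because $U\subset B(y,6r)$. This proves (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{thin}]
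Take $y=0$, write $s=s_y$, and let $z=s\nu$ be a nearest other generator. Choose
$q\in V_y$ with $|q|>\kappa s$. By \eqref{width} and the definition of $\kappa$,
there is a unit vector $e\perp\nu$ with $(q\cdot e)^2>2d(d+2)^{d+2}s^2$. Lemma
\ref{shape}(a) then gives
\begin{equation}\label{var}
\int_{V_y}(x\cdot e)^2\,dx\ge2(d+2)^{d+1}s^2|V_y| .
\end{equation}
Let $v_y=e$, and let all other components of $v$ vanish. Then $M(v)=|V_y|$.

The generator $z$ is a centroid, hence interior to $\Omega$. So for almost every
$x\in V_y$, the segment from $z$ to $x$ enters $V_y$ transversally at a point $p$
of a face $F\in\mathcal F$ of $V_y$. Write $x=z+t(p-z)$. By \eqref{width},
$(z-p)\cdot\nu\ge s/2$ and $(z-x)\cdot\nu\le(d+2)s/2$, so $1\le t\le d+2$.

The hyperplane of $F$ separates $z$ from $0$ and lies at distance $\ell_F/2$ from
$0$. Its distance $h_F$ from $z$ therefore satisfies
\[
h_F\le s-\frac{\ell_F}2\le\frac{s^2}{2\ell_F}.
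\]
Moreover $x\cdot e=t\,p\cdot e$ and $dx=t^{d-1}h_F\,dt\,dS(p)$. Summing over the
faces through which segments enter, we obtain
\[
\int_{V_y}(x\cdot e)^2\,dx
\le\int_1^{d+2}t^{d+1}\,dt\ \sum_Fh_F\int_F(p\cdot e)^2\,dS
\le(d+2)^{d+1}\frac{s^2}2\,J(v).
\]
Comparison with \eqref{var} gives $J(v)\ge4|V_y|=4M(v)$.
\end{proof}

\section{Conclusion and open questions}

The centroid condition alone does not improve the order of the worst-case
complexity of a Voronoi diagram, either for one cell or for the whole
tessellation. The Morse index controls both, and Theorem \ref{main} gives the
sharp dependence. The inequalities cannot be reversed. For example, $n$ equal
parallel slabs form a CVT of the cube in which each cell has at most two
neighbors, yet Claim 3 shows that its index is at least $n/3$ for large $n$.

Three questions remain. First, we have not computed $C_\Omega$, and $N_3$ is
surely far from optimal; what are the best constants in three dimensions? Second,
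can $C_\Omega$ be taken independent of the domain, as $N_d$ is? Third, our CVTs
with quadratically many faces lie in a cylinder; do such tessellations also exist
in the cube?

\end{document}
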